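# Sharp Iteration Bounds and a Counterexample for the Modified Single-Parameter Scaling BFGS Algorithm for Symmetric Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how the cost of the modified single-parameter scaling BFGS algorithm of Guo and Wan depends on the smoothness of the equations. The Jacobian is assumed symmetric, bounded and uniformly nonsingular on $\mathbb{R}^n$. If it is Hölder continuous with exponent $\nu\in(1/2,1]$ and constant $L$, and the other data are fixed, the algorithm stops within $O(L^{4/(2\nu-1)})$ iterations. This order is attained by gradients of smooth strongly convex functions of two variables. In particular, the worst case for Lipschitz Jacobians is of order $L^4$. For $\nu=1/2$, we construct a strongly convex example on which the iterates spiral onto a circle and the residual stays away from zero. The published global convergence theorem, which requires no modulus of continuity of the Jacobian, is therefore false as stated. The examples use the initial matrix $I$. They exist for every choice of parameters whose nonmonotonicity sequence satisfies $k\eta_k\to0$, with Jacobian bounds depending on that choice.

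**Keywords:** symmetric nonlinear equations; scaling BFGS method; iteration complexity; lower bound; global convergence

**MSC:** 65H10; 90C53; 90C60

## 1. Introduction

We consider the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb{R}^n\to\mathbb{R}^n$ has a continuous symmetric Jacobian $J$. Such systems express stationarity in minimization and saddle-point problems. Symmetry allows the gradient of $\frac12\|F\|^2$ to be approximated from two values of $F$.

Li and Fukushima [1] built a Gauss–Newton-based BFGS method on this approximation. Zhou [3] combined it with the modified BFGS update of [2]. Lv et al. [4] chose a scaling of the BFGS update by minimizing the measure function of Byrd and Nocedal [5]. Guo and Wan [6] brought these ideas together in the algorithm MSBFGS. Their Theorem 1 asserts that $\liminf\|F(x_k)\|=0$ if (1) is solvable, a level set is bounded, and $J$ is bounded and uniformly nonsingular on an open convex set containing that level set. The argument uses an estimate $\|\delta_k\|\le C\|s_k\|$ for the secant pairs, which is inequality (44) in [6]. This estimate holds for Lipschitz Jacobians, but Lipschitz continuity is not assumed there. No iteration bound is given.

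Such bounds are known for other methods. Grapiglia and Chorobura [7] analyzed derivative-free nonmonotone methods for Lipschitz Jacobians. Su et al. [8] showed that, if $J$ is symmetric with singular values in $[m,M]$ everywhere, then $O((M/m)^2\ln(\|F(x_0)\|/\varepsilon))$ first-order queries suffice to reach the residual $\varepsilon$, with no modulus of continuity of $J$. The problem class itself therefore does not exclude a bound for MSBFGS that is independent of smoothness.

On the negative side, Powell [9], Dai [10] and Diao [11] constructed nonconvex minimization problems on which the ordinary BFGS method fails. The closest construction to ours is that of Liu et al. [12]. They showed that the DFP method with Wolfe steps can fail on strongly convex functions with Hölder continuous Hessians, whereas in the plane a locally Lipschitz Hessian ensures convergence. As in their work, our iterates approach a circle, and our function is $\frac12\|x\|^2$ plus corrections with disjoint supports. In [12], however, the step lengths can be selected among all Wolfe steps, and the initial matrix can be normalized by a change of variables. MSBFGS fixes its steps by backtracking, uses finite differences, and is not affine invariant.

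Our aim is to find how far the convergence theory of MSBFGS can be taken. With the bounds on $J$ imposed on all of $\mathbb{R}^n$, we prove the following.

- If $J$ is $\nu$-Hölder with constant $L$ and $\nu>1/2$, then $O(L^{4/(2\nu-1)})$ iterations suffice, the other data being fixed (Theorem 1). The algorithm still terminates if $J$ has a modulus of continuity $o(\|x-y\|^{1/2})$ (Theorem 2).
- Let $n\ge2$, $B_0=I$ and $k\eta_k\to0$. Whatever the remaining parameters are, there are Jacobian bounds $m,M$ for which the order $L^{4/(2\nu-1)}$ is attained, and for which the algorithm can fail when $\nu=1/2$ (Theorem 3).

Section 2 recalls the algorithm. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes.

We use the Euclidean norm and the induced matrix norm, and write $F_k=F(x_k)$ and $J_k=J(x_k)$. Arithmetic is exact.

## 2. Statement of Algorithm

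The *parameters* of MSBFGS are $\sigma_1,\sigma_2,\rho,\rho_1\in(0,1)$, $t,r,\alpha_{-1}>0$, and a positive sequence $\{\eta_k\}$ with $\sum_k\eta_k\le\eta<\infty$. The approximate gradient of [1] is

$$g(x,\alpha)=\frac{F(x+\alpha F(x))-F(x)}{\alpha}, \tag{2}$$

and the search direction is

$$d_k=-B_k^{-1}g_k,\qquad g_k=g(x_k,\alpha_{k-1}). \tag{3}$$

The line search takes $\alpha_k=1$ if $\|F(x_k+d_k)\|\le\rho_1\|F_k\|$. Otherwise, $\alpha_k$ is the largest $\alpha\in\{\rho,\rho^2,\ldots\}$ with

$$\|F(x_k+\alpha d_k)\|^2\le(1+\eta_k)\|F_k\|^2-\sigma_1\|\alpha F_k\|^2-\sigma_2\|\alpha d_k\|^2. \tag{4}$$

With $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$, put

$$\bar\delta_k=g(x_{k+1},\alpha_{k-1})-g_k,\qquad 
\delta_k=\bar\delta_k+\Big(\max\Big\{0,-\frac{\bar\delta_k^Ts_k}{\|s_k\|^2}\Big\}+t\|F_k\|^r\Big)s_k. \tag{5}$$

The last term of the BFGS update is scaled by $\delta_k^Ts_k/\|\delta_k\|^2$, which gives

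$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+v_kv_k^T,\qquad v_k=\frac{\delta_k}{\|\delta_k\|}. \tag{6}$$

**Algorithm 1** (MSBFGS [6]).

*Step 0.* Fix the parameters, a tolerance $\varepsilon\in(0,1)$, a point $x_0$ and a symmetric positive definite matrix $B_0$. Put $k=0$.

*Step 1.* Stop if $\|F_k\|\le\varepsilon$.

*Step 2.* Obtain $d_k$ from (3) and $\alpha_k$ from the line search, and move to $x_{k+1}$.

*Step 3.* Form $B_{k+1}$ from (5) and (6), increase $k$ by one, and go to Step 1.

**Remark 1.** Let $\omega_k$ be the angle between $s_k$ and $\delta_k$. The vectors $\delta_k$ and $\bar\delta_k$ have the same component orthogonal to $s_k$. Hence

$$\tan\omega_k\le\frac{\|\bar\delta_k\|\|s_k\|}{\delta_k^Ts_k},\qquad \delta_k^Ts_k\ge\max\{\bar\delta_k^Ts_k,\ t\|F_k\|^r\|s_k\|^2\}. \tag{7}$$

In particular, (6) preserves positive definiteness. The line search terminates because $\eta_k>0$.

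## 3. Convergence of Algorithm

**Assumption 1.** *$J$ is continuous and symmetric, and $m\|p\|\le\|J(x)p\|\le M\|p\|$ for all $x,p\in\mathbb{R}^n$, where $0<m\le M$.*

**Assumption 2.** *$\|J(x)-J(y)\|\le L\|x-y\|^\nu$ for all $x,y\in\mathbb{R}^n$, where $L\ge1$ and $\nu\in(0,1]$.*

By Hadamard's theorem, a $C^1$ map of $\mathbb{R}^n$ with uniformly bounded inverse Jacobian is a diffeomorphism. Assumption 1 therefore gives (see also Lemma 2.1 in [8])

$$m\|x-y\|\le\|F(x)-F(y)\|\le M\|x-y\|. \tag{8}$$

Thus it implies Assumptions 1–4 of [6]. It also gives $\|g_k\|\ge m\|F_k\|$, so the algorithm is well defined.

In this section, $C,C_0,C_1,c$ and the constants in $O(\cdot)$ are positive and depend only on the parameters and on $m,M,\nu,\|F_0\|$. They do not depend on $n,L,k,B_0$ or $\varepsilon$. Define

$$\lambda_k=\max\Big\{\alpha_{k-1},\frac{\|s_k\|}{\|F_k\|}\Big\},\qquad S_k=\sum_{j<k}\lambda_j^2,\qquad w_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k},$$

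and let $\vartheta_k$ be the angle between $s_k$ and $B_ks_k=-\alpha_kg_k$.

**Lemma 1.** *Under Assumption 1, $\lambda_k\le C$ and $\|F_k\|\le C\mathrm{e}^{-cS_k}$.*

**Proof.** The line search gives $\|F_{k+1}\|^2\le(1+\eta)\|F_k\|^2$, so $\|s_k\|\le C\|F_k\|$ by (8). Thus $\lambda_k$ and $\mu_k=\max\{\alpha_k,\|s_k\|/\|F_k\|\}$ are at most $C$. In both branches of the line search,
$$\|F_{k+1}\|^2\le\exp(\eta_k-c\mu_k^2)\|F_k\|^2.$$
Multiply these inequalities and use $S_k\le\alpha_{-1}^2+2\sum_{j<k}\mu_j^2$. □

**Lemma 2.** *Under Assumption 1, there is $C_0$ with the following property. Suppose that, for some $L>0$ and $\nu\in(0,1]$,*

$$\|J(x)-J_k\|\le L\|x-x_k\|^\nu\quad\text{whenever }\|x-x_k\|\le C_0\lambda_k\|F_k\|. \tag{9}$$

*Then, with $E=L\|F_k\|^\nu\lambda_k^{\nu-1}$,*

$$\|\bar\delta_k-J_k^2s_k\|\le C_1E\|s_k\|,\qquad \cos\vartheta_k\le C(1+w_k^2)\lambda_k(1+E). \tag{10}$$

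**Proof.** Write $\alpha=\alpha_{k-1}$, and let $x$ range over the segment $[x_k,x_{k+1}]$. Then $\|F(x)\|\le C\|F_k\|$. For a suitable $C_0$, the segments $[x,x+\alpha F(x)]$ and $[x_k,x_k+s_k/\rho]$ lie in the ball of (9). On them $J=J_k+O(\lambda_kE)$. Consequently,

$$g(x,\alpha)=J_kF(x)+O(\lambda_kE\|F_k\|). \tag{11}$$

If $\lambda_k=\|s_k\|/\|F_k\|$, then (11) gives
$$\bar\delta_k=J_k(F_{k+1}-F_k)+O(E\|s_k\|)=J_k^2s_k+O(E\|s_k\|).$$
If $\lambda_k=\alpha$, the Jacobian of $g(\cdot,\alpha)$ at $x$ is

$$\frac{J(x+\alpha F(x))-J(x)}{\alpha}+J(x+\alpha F(x))J(x)=J_k^2+O(E),$$

and we integrate along the segment. This proves the first estimate.

For the second, $\alpha_k\|g_k\|=\|B_ks_k\|=w_k\|s_k\|\cos\vartheta_k$ implies

$$m\alpha_k\|F_k\|\le w_k\|s_k\|. \tag{12}$$

If $\alpha_k\ge\rho$, then $w_k\lambda_k\ge m\rho$ and the estimate is immediate. Otherwise $\alpha_k/\rho$ violates (4), and (12) yields

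$$\|F(x_k+s_k/\rho)\|^2-\|F_k\|^2\ge-C(1+w_k^2)\|s_k\|^2.$$

By symmetry of $J_k$ and (11), the left side is at most
$$\frac2\rho g_k^Ts_k+C\lambda_kE\|F_k\|\|s_k\|+C\|s_k\|^2.$$
Now use $g_k^Ts_k\le-m\|F_k\|\|s_k\|\cos\vartheta_k$ and divide by $\|F_k\|\|s_k\|$. □

The measure function of [5] is $\psi(B)=\operatorname{tr}B-\ln\det B$. It satisfies $\psi(B)\ge\psi(I)=n$ for positive definite $B$.

**Lemma 3.** *Under the hypotheses of Lemma 2,*

$$\psi(B_{k+1})-\psi(B_k)\le C+2\ln\big(\lambda_k+L^2\|F_k\|^{2\nu-r}\lambda_k^{2\nu-1}\big). \tag{13}$$

**Proof.** The update (6) changes the trace by $1-w_k$. It multiplies the determinant by $(v_k^Ts_k)^2/(s_k^TB_ks_k)=\cos^2\omega_k/(w_k\cos^2\vartheta_k)$. Hence

$$\psi(B_{k+1})-\psi(B_k)=1-w_k+\ln w_k+2\ln\frac{\cos\vartheta_k}{\cos\omega_k}. \tag{14}$$

If $C_1E\le m^2/2$, then $\bar\delta_k^Ts_k\ge m^2\|s_k\|^2/2$ and $\|\bar\delta_k\|\le C\|s_k\|$, so $1/\cos\omega_k\le C$ by (7). Otherwise $\|\bar\delta_k\|\le CE\|s_k\|$, and (7) with $\|F_k\|\le C$ gives $1/\cos\omega_k\le CE\|F_k\|^{-r}$. In both cases, (10) implies

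$$\frac{\cos\vartheta_k}{\cos\omega_k}\le C(1+w_k^2)\big(\lambda_k+\lambda_kE^2\|F_k\|^{-r}\big).$$

Since $1-w+\ln w+2\ln(1+w^2)$ is bounded above for $w>0$, (13) follows. □

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\nu>1/2$. Then Algorithm 1 stops after at most*

$$\psi(B_0)-n+C_\varepsilon L^{4/(2\nu-1)}$$

*iterations, where $C_\varepsilon$ depends only on the parameters and on $m,M,\nu,\|F_0\|,\varepsilon$. If $r<2\nu$, which covers the value $r=1/2$ used in [6], the last term can be replaced by $C\big(L^{4/(2\nu-1)}+\ln(1/\varepsilon)\big)$.*

**Proof.** Put $p=4/(2\nu-1)$ and $q=2(2\nu-r)/(2\nu-1)$. Suppose that $\|F_k\|>\varepsilon$ for all $k\le K$, where $K\ge\max\{1,\psi(B_0)-n\}$. Since $\lambda_k\le C\lambda_k^{2\nu-1}$, summing (13) gives

$$-K\le\psi(B_K)-\psi(B_0)\le CK+(2\nu-1)\sum_{k<K}\ln\big(\lambda_k^2(1+L^p\|F_k\|^q)\big).$$

Thus the numbers $\lambda_k^2(1+L^p\|F_k\|^q)$, $k<K$, have geometric mean at least $c$. So does their arithmetic mean, that is,

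$$cK\le S_K+L^p\sum_{k<K}\lambda_k^2\|F_k\|^q.$$

Lemma 1 gives $S_K\le C(1+\ln(1/\varepsilon))$ and $\varepsilon<\|F_k\|\le C$, which proves the first bound. If $r<2\nu$, then $q>0$. Since $S_{k+1}-S_k\le C$,

$$\sum_{k<K}\lambda_k^2\|F_k\|^q\le C\sum_{k<K}(S_{k+1}-S_k)\mathrm{e}^{-cqS_k}\le C\int_0^\infty \mathrm{e}^{-cqS}\,dS\le C.$$

This proves the second bound. □

**Theorem 2.** *Let Assumption 1 hold, and let $\|J(x)-J(y)\|=o(\|x-y\|^{1/2})$ as $\|x-y\|\to0$, uniformly on bounded sets. Then Algorithm 1 stops for every tolerance.*

**Proof.** Otherwise, Lemma 1 gives $\varepsilon<\|F_k\|\le C$ and $\lambda_k\to0$, and the iterates are bounded by (8). So, for large $k$, (9) holds with $\nu=1/2$ and constants $L=L_k\to0$. By (13), $\psi(B_{k+1})-\psi(B_k)\to-\infty$. This contradicts $\psi\ge n$. □

**Remark 2.** Suppose that $t\|F_k\|^r$ in (5) is replaced by $t\|F_k\|^r+\|\bar\delta_k\|/\|s_k\|$. Then $\tan\omega_k\le1$, and (10) and (14) give $\psi(B_{k+1})-\psi(B_k)\le C+2\ln((1+L\|F_k\|^\nu)\lambda_k^\nu)$. The proof of Theorem 1, with $p=2/\nu$ and $q=2$, then gives the bound $\psi(B_0)-n+C(L^{2/\nu}+\ln(1/\varepsilon))$ for every $\nu\in(0,1]$. The next section shows that the original algorithm admits no such improvement.

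## 4. Construction of Worst-Case Problems

Fix the parameters and the tolerance, and assume that

$$k\eta_k\to0. \tag{15}$$

Every nonincreasing summable sequence satisfies (15). We work in $\mathbb{R}^2$.

The iterates will move along a spiral in steps of order $\tau^2$, while $g_k$ oscillates across the spiral with amplitude of order $\tau$. Then $\delta_k$ is almost orthogonal to $s_k$, the update does not correct the search direction, and the residual falls by only $O(\tau^4)$ per step. We first construct this sequence and a function that realizes it. We then show how to reach it from $B_0=I$.

Rejected trial points must avoid the later iterates. For this we use the following lemma, a variant of the results of Pollington [13] and de Mathan [14] on lacunary sequences.

**Lemma 4.** *Let $\mathcal M=\{\rho^{-i},\ \rho^{-i}-1: i\ge1\}$. There are $a\in[1/3,2/3]$ and $\kappa\in(0,1/10]$ such that $\mu a$ and $\mu(1-a)$ have distance at least $2\kappa$ from $\mathbb Z$ for every $\mu\in\mathcal M$.*

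**Proof.** For an integer $Q\ge2$, each set $\mathcal M_j=\mathcal M\cap[Q^{j-1},Q^j)$ has at most $D=2+2\ln Q/\ln(1/\rho)$ elements. Choose $Q>4D$ so large that these sets, $j\ge0$, cover $\mathcal M$. Put $\kappa=Q^{-2}/12$ and $I_0=[1/3,2/3]$.

Given a closed interval $I_j$ of length $Q^{-j}/3$, divide it into $Q$ equal closed parts. Let $\mu\in\mathcal M_j$. Since $\mu|I_j|<1/3$, the points $a\in I_j$ with $\operatorname{dist}(\mu a,\mathbb Z)<2\kappa$ lie in one open interval of length $4\kappa/\mu\le|I_j|/Q$. They therefore meet at most two parts. The same holds with $1-a$ in place of $a$. In total at most $4D<Q$ parts are met, and we let $I_{j+1}$ be one of the others. Take $a\in\bigcap_jI_j$. □

Let $a_k=a$ for even $k$ and $a_k=1-a$ for odd $k$. Take a large integer $N$, and let $T$ be an integer greater than $N$, or $T=\infty$. Define

$$\tau_k=\min\{k,T\}^{-1/3},\qquad \ell_k=a_k\tau_k^2,\qquad K=\lfloor N^{-1/3}T^{4/3}\rfloor,$$

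with $K=\infty$ if $T=\infty$. Through Lemma 7, constants in $O(\cdot)$ depend only on the parameters, and $o(1)$ tends to zero as $N\to\infty$, uniformly in $T$ and in $N-1\le k\le K$. We have

$$0\le\tau_k-\tau_{k+1}\le\tau_k^4,\qquad \sum_{k=N-1}^K\tau_k^4=o(1),\qquad \eta_k=o(1)\,\tau_k^3. \tag{16}$$

Write $e(\theta)=(\cos\theta,\sin\theta)^T$ and $e'(\theta)=(-\sin\theta,\cos\theta)^T$. Let $u^\perp$ be the clockwise rotation of $u$ through a right angle. For a positive definite $2\times2$ matrix $B$ and a unit vector $u$,

$$B-\frac{Buu^TB}{u^TBu}=A(B,u)\,u^\perp(u^\perp)^T,\qquad A(B,u)=\frac{\det B}{u^TBu}=\operatorname{tr}B-\frac{\|Bu\|^2}{u^TBu}. \tag{17}$$

A *state* is a tuple $(R_k,\theta_k,\beta_k,\xi_k,A_k)$. It determines the vectors

$$\begin{aligned}
&x_k=R_ke(\theta_k),\qquad u_k=e'(\theta_k+\beta_k),\qquad s_k=\frac{R_k\sin\ell_k}{\cos(\beta_k-\ell_k)}\,u_k,\\
&F_k=(1-\tau_k^3)x_k,\qquad g_k=(R_k+\xi_k\tau_k)e(\theta_k)-\tau_ke'(\theta_k).
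\end{aligned} \tag{18}$$

For now, $F_k$ and $g_k$ are only prescribed data. The next state depends on a *control* $z\ne0$. First put

$$R_{k+1}=\frac{R_k\cos\beta_k}{\cos(\beta_k-\ell_k)},\qquad \theta_{k+1}=\theta_k+\ell_k,\qquad \xi_{k+1}=\xi_k+\frac{(1+t)a_k}{z}. \tag{19}$$

Then $x_{k+1}=x_k+s_k$, and $g_{k+1}$ is determined. Form $\delta_k$ and $v_k$ as in (5) and (6), using $\bar\delta_k=g_{k+1}-g_k$, and set

$$B_{k+1}=A_ku_k^\perp(u_k^\perp)^T+v_kv_k^T,\qquad d_{k+1}=-B_{k+1}^{-1}g_{k+1}. \tag{20}$$

Finally, define $\beta_{k+1}\in(-\pi,\pi]$ by $u_{k+1}=d_{k+1}/\|d_{k+1}\|$, and put $A_{k+1}=A(B_{k+1},u_{k+1})$ and $\alpha_{k+1}=\|s_{k+1}\|/\|d_{k+1}\|$.

We use the normalized quantities

$$Y_k=\beta_k/\tau_k^2,\qquad b_k=A_k(\tau_k+\beta_k),$$

and start at index $N-1$ with $R=1$, $\theta=\xi=0$, $Y=4$ and $b=1$. By (17), the recursion (20) coincides with (6) for $k\ge N$.

**Lemma 5.** *For large $N$, the controls can be chosen so that, for $N\le k\le K$, we have $\alpha_k\in\{\rho,\rho^2,\ldots\}$ and*

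$$\begin{aligned}
&\alpha_k=O(\tau_k^3),\qquad \xi_k=O(1),\qquad 2\tau_k^2\le\beta_k=O(\tau_k^2),\\
&R_k=1-o(1),\qquad \tfrac12\tau_k^4\le R_k-R_{k+1}=O(\tau_k^4).
\end{aligned} \tag{21}$$

*The state with index $N$ can be taken independent of $T$.*

**Proof.** Put $Z=21/\rho$, $\bar b=7Z/\rho$, $\bar Y=3+4(Z/\rho)(1+Z/\rho)$ and $\Xi=48(1+t)/\rho$. We maintain

$$2\le Y_k\le\bar Y,\qquad \tfrac14\le b_k\le\bar b,\qquad |\xi_k|\le\begin{cases}\Xi,&Y_k\le3,\\ \Xi+1+t,&Y_k>3.\end{cases} \tag{22}$$

The control is taken in one of the following intervals:

- if $Y_k\le3$, then $Z\le z\le Z/\rho$;
- if $Y_k>3$, then $\rho/48\le|z|\le1/48$, with a fixed sign such that $z\xi_k\le0$.

Assume (22) up to index $k$. For $j\le k$, (19) gives
$$R_j-R_{j+1}=R_ja_j(Y_j-a_j/2)\tau_j^4(1+o(1)).$$
Since $a_j(Y_j-a_j/2)\ge11/18$, this and (16) prove the second line of (21).

*Expansion of one step.* Write $\tau=\tau_k$. All estimates are uniform in $z$ over its interval. In the basis $(u_k^\perp,u_k)$,

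$$\begin{aligned}
g_k&=(R_k+\xi_k\tau,\ -\tau-R_k\beta_k)+O(\tau^3),\\
g_{k+1}&=(R_k+\xi_{k+1}\tau,\ -\tau-R_k(\beta_k-\ell_k))+O(\tau^3).
\end{aligned}$$

Thus $\bar\delta_k^Ts_k>0$. Using $\|F_k\|=1-o(1)$ and $\|s_k\|=a_k\tau^2(1+o(1))$, we get

$$\delta_k=\frac{(1+t)a_k\tau}{z}\big(1+o(1),\ \tau(z+o(1))\big). \tag{23}$$

Hence $v_k=\pm(\cos\chi,\sin\chi)$ with $\chi=\tau(z+o(1))$, and

$$B_{k+1}^{-1}=\frac1{A_k\sin^2\chi}\begin{pmatrix}\sin^2\chi&-\sin\chi\cos\chi\\-\sin\chi\cos\chi&A_k+\cos^2\chi\end{pmatrix}.$$

Since $A_k\tau=b_k+o(1)$ and $g_{k+1}=(1+o(1),-\tau(1+o(1)))$, it follows that

$$d_{k+1}=\frac{1+o(1)}{\tau z^2}(-\sin\phi,\cos\phi),\qquad \phi=\tau^2\Big(\frac{z(1+z)}{b_k}+o(1)\Big). \tag{24}$$

Therefore $\beta_{k+1}=\beta_k-\ell_k+\phi$. The trace formula in (17) gives
$$A_{k+1}=A_k+1-\frac{\|g_{k+1}\|^2}{|g_{k+1}^Td_{k+1}|}=A_k+1-z^2+o(1).$$
Also, $b_{k+1}-b_k=(A_{k+1}-A_k)(\tau_{k+1}+\beta_{k+1})+A_k(\phi-\ell_k+O(\tau^4))$. We obtain

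$$Y_{k+1}=Y_k-a_k+\frac{z(1+z)}{b_k}+o(1),\qquad b_{k+1}=b_k+\tau\big(1+z-a_kb_k+o(1)\big). \tag{25}$$

*Preservation of (22).* The change of $b_k$ is $o(1)$. It is positive if $b_k\le1/2$ and negative if $b_k\ge\bar b-1$. So $b_{k+1}\in[1/4,\bar b]$.

If $Y_k\le3$, then $z(1+z)/b_k\ge Z^2/\bar b=3$, so $4<Y_{k+1}\le\bar Y$. Moreover, $|\xi_{k+1}-\xi_k|\le1+t$.

If $Y_k>3$, then $|z(1+z)|/b_k\le1/6$, so $Y_k-1<Y_{k+1}<Y_k$. The increment of $\xi_k$ has the sign of $z$ and magnitude between $16(1+t)$ and $\Xi$. Hence $|\xi_{k+1}|\le\Xi$.

Thus (22) holds at $k+1$ for every $z$ in the interval.

*Choice of the control.* By (24), $\alpha_{k+1}=a_{k+1}\tau^3z^2(1+o(1))$. This quantity is continuous in $z$, and its values at the endpoints have ratio $\rho^{-2}(1+o(1))>\rho^{-1}$. For some $z$ it is therefore a power of $\rho$, with positive exponent when $N$ is large. The first choice involves only $\tau_{N-1}$ and $\tau_N$, which do not depend on $T$. □

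Call indices $N\le i<j\le K$ *near* if $j-i\le\tau_i^{-2}$, and *far* otherwise. By (16) and (21),

$$\begin{aligned}
&\tau_j=\tau_i(1+o(1)),\quad \tau_i^2/3\le\theta_j-\theta_i\le2/3&&\text{for near indices},\\
&R_i-R_j\ge\tau_i^2/4&&\text{for far indices}.
\end{aligned} \tag{26}$$

In both cases $\|x_i-x_j\|\ge\tau_i^2/4$. Hence the closed discs $D_k$ with centers $x_k$ and radii $\kappa\tau_k^2$, $N\le k\le K$, are disjoint.

Fix a smooth function $\Pi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Since $g_k-F_k=O(\tau_k)$ and $\|F_k\|=1-o(1)$, there are symmetric matrices $G_k=O(\tau_k)$ with $G_kF_k=g_k-F_k$. Define

$$h_0(x)=\tfrac12\|x\|^2+\sum_{k=N}^K\Pi\Big(\frac{\|x-x_k\|}{\kappa\tau_k^2}\Big)\Big[(F_k-x_k)^T(x-x_k)+\tfrac12(x-x_k)^TG_k(x-x_k)\Big]. \tag{27}$$

**Lemma 6.** *The function $h_0$ is $C^2$, and it is $C^\infty$ if $T<\infty$. It has the following properties.*

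*(a) $\nabla^2h_0=I+o(1)$ everywhere, and $\nabla^2h_0$ is $1/2$-Hölder with constant $O(1)$. If $T<\infty$ and $\nu\in(1/2,1]$, it is $\nu$-Hölder with constant $O(T^{(2\nu-1)/3})$.*

*(b) $\nabla h_0(x)=x+O(\tau_k^3)$ on $D_k$, and $\nabla h_0(x)=x$ outside the discs.*

*(c) For the map $\nabla h_0$, the value at $x_k$ is $F_k$, and $g(x_k,\alpha)=g_k$ whenever $0<\alpha\le\kappa\tau_k^2/2$.*

**Proof.** The derivatives of order $j\le3$ of the $k$th summand are $O(\tau_k^{5-2j})$. The supports are disjoint, so for $T=\infty$ the series converges uniformly together with its first two derivatives. The Hessians of the $k$th summand at $x$ and $y$ differ by
$$O\big(\min\{\tau_k,\|x-y\|/\tau_k\}\big)=O\big(\tau_k^{1-2\nu}\|x-y\|^\nu\big).$$
For given $x$ and $y$, at most two summands contribute. This proves (a) and (b). Within distance $\kappa\tau_k^2/2$ of $x_k$, we have $\nabla h_0(x)=F_k+(I+G_k)(x-x_k)$, which proves (c). □

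**Lemma 7.** *Let $N$ be large. Let $F=\nabla h$, where $h$ is convex and $C^1$. Suppose that $F=\nabla h_0$ at $x_N$ and on $\{\|x\|\le2\}\setminus D_N$, and that $\|F-\nabla h_0\|\le\tau_N^3$ on $D_N$. Then, for $N\le k<K$, the line search at $x_k$ along $d_k$ returns $\alpha_k$, and $\|F_{k+1}\|<\|F_k\|$.*

**Proof.** Write $\tau=\tau_k$. By (16), (18) and (21),
$$\|F_k\|^2-\|F_{k+1}\|^2\ge(1-o(1))\tau^4,\qquad \|s_k\|^2\le\tau^4/2,\qquad \alpha_k^2=O(\tau^6).$$
So $\alpha_k$ satisfies (4).

Every earlier trial point, including $x_k+d_k$, has the form $y=x_k+\mu s_k$ with $\mu=\rho^{-i}$, $i\ge1$. We claim that

$$\|F(y)\|\ge R_k-\tau^3/2. \tag{28}$$

As $\|F_k\|=(1-\tau^3)R_k$ and $\eta_k=o(1)\tau^3$, this implies $\|F(y)\|^2>(1+\eta_k)\|F_k\|^2$, so $y$ is rejected.

In the basis $(u_k^\perp,u_k)$, we have $y=(R_k\cos\beta_k,\ \mu\|s_k\|-R_k\sin\beta_k)$. Hence

$$\|y\|\ge R_k-O(\tau^4),\qquad\text{and}\qquad \|y\|\ge R_k+\tau^2/40\ \text{ if }\mu\ge1/\tau. \tag{29}$$

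The map $F$ is monotone and is the identity on the circle of radius $2$, so $\|F\|\ge2$ outside that circle. Thus (28) holds if $y$ lies in none of the discs. Suppose that $y\in D_j$. Then $\|F(y)\|\ge\|y\|-O(\tau_j^3)$ and $|\,\|y\|-R_j|\le\tau_j^2/10$.

If $j$ and $k$ are far and $j>k$, then (26) contradicts (29). If they are far and $j<k$, then (26) gives $\|F(y)\|\ge R_k$. If they are near or equal and $\mu\ge1/\tau$, then (29) gives (28).

It remains to exclude near or equal indices with $\mu<1/\tau$. Here the polar angle of $y$ is $\theta_k+\mu a_k\tau^2+O(\tau^3)$. Since $y\in D_j$ and $|\theta_j-\theta_k|\le2/3$,

$$|\theta_j-\theta_k-\mu a_k\tau^2|\le(\kappa+o(1))\tau^2.$$

This forces $j>k$ and $j-k=O(1/\tau)$. By (16), it follows that $\theta_j-\theta_k=\tau^2\sum_{l=k}^{j-1}a_l+O(\tau^3)$. The sum is an integer or an integer plus $a_k$. So $\mu a_k$ or $(\mu-1)a_k$ lies within $\kappa+o(1)$ of an integer, contrary to Lemma 4. □

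We now fix $N$ so large that the preceding lemmas hold, $\frac12I\preceq\nabla^2h_0\preceq2I$, and $\|F_k\|\ge(1+\varepsilon)/2$ for $N\le k\le K$. Since $A_{N-1}=(1+o(1))N^{1/3}$, we may also assume that $1<A_{N-1}<N-1$. It remains to produce the first $N$ iterations.

**Lemma 8.** *Let $h$ be quadratic near $\bar x$ with positive definite Hessian $P$, and let $\bar g^T\nabla h(\bar x)>0$. There is a $C^\infty$ function $\varphi$, supported in an arbitrarily small disc about $\bar x$ and with arbitrarily small gradient, such that:*

- *$\nabla\varphi(\bar x)=0$;*
- *$h+\varphi$ is quadratic near $\bar x$ and has positive definite Hessian on that disc;*
- *the map $\nabla(h+\varphi)$ satisfies $g(\bar x,\alpha)=\bar g$ for all small $\alpha>0$.*

**Proof.** Choose a symmetric positive definite $P'$ with $P'\nabla h(\bar x)=\bar g$, for example a BFGS update of $I$. For small $\varrho,\zeta>0$, put

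$$\varphi(\bar x+p)=\tfrac12\,\Pi\big((\|p\|/\varrho)^\zeta\big)\,p^T(P'-P)p.$$

The first two derivatives of the cutoff factor are $O(\zeta/\|p\|)$ and $O(\zeta/\|p\|^2)$. On the disc of radius $\varrho$, the Hessian of $h+\varphi$ is therefore within $O(\zeta\|P'-P\|)$ of a convex combination of $P$ and $P'$. It equals $P'$ near $\bar x$. Finally, $\nabla\varphi=O(\varrho\|P'-P\|)$. □

**Lemma 9.** *There are a point $x_0$, constants $0<m\le M$, and a $C^\infty$ function $h_1$ with bounded second and third derivatives, all independent of $T$, with the following properties. The function $h=h_0+h_1$ satisfies the hypotheses of Lemma 7, as well as $mI\preceq\nabla^2h\preceq MI$ and $\nabla h(x_0)=x_0$. Algorithm 1, applied to $\nabla h$ from $x_0$ and $B_0=I$, reaches $x_N$ in $N$ steps with strictly decreasing residuals. It then has the matrix $B_N$, the approximate gradient $g_N$, and $\alpha_{N-1}\le\kappa\tau_{N+1}^2/2$.*

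**Proof.** From the objects with index $N-1$, we keep only $u_{N-1}$, $v_{N-1}$ and $A_{N-1}$. The others are redefined below. Write $u=u_{N-1}$. Since $\beta_{N-1}>\ell_{N-1}$ in the starting state, we have $u^TF_N<0$.

*Matrices.* Put $B_0=B_1=I$ and $A_1=1$, and take any unit vector $u_1$. Let $\Delta=(A_{N-1}-1)/(N-2)\in(0,1)$. For $1\le k\le N-2$, choose a unit vector $v_k$ close to $u_k^\perp$ with $v_k^Tu_k>0$, and define $B_{k+1}$ by (20).

The function $A(B_{k+1},\cdot)$ equals $A_k$ at $u_k$. At a unit eigenvector for the smaller eigenvalue of $B_{k+1}$, it equals the larger eigenvalue. As $v_k\to u_k^\perp$, that eigenvector (suitably signed) tends to $u_k$, and the larger eigenvalue tends to $A_k+1$. By continuity, we can choose $u_{k+1}$ as close to $u_k$ as we wish with $A_{k+1}=A(B_{k+1},u_{k+1})=A_k+\Delta$.

Keep the total turning below $\pi/2$, and rotate the configuration so that its last direction is $u$. This leaves $B_1=I$ unchanged. The directions have positive pairwise inner products, and a final update with $v_{N-1}$ produces $B_N$.

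*Points.* For $k=N-1,\ldots,0$, put $s_k=\Lambda_ku_k$ and $x_k=x_{k+1}-s_k$, where $u_0=-x_1/\|x_1\|$. At each stage take $\Lambda_k$ so large that

$$\begin{aligned}
&\|x_k\|\ge(1+\alpha_{-1})\|x_{k+1}\|+3,\qquad \alpha_{-1}\|x_k\|>1,\\
&u^Tx_k<0,\qquad u^T(x_k+\mu s_k)\ge3\quad\text{for all }\mu\ge1/\rho,\\
&\|x_{k+1}\|^2<\|x_k\|^2-\sigma_2\|s_k\|^2,\\
&s_k^TB_kx_k<0,\qquad u_{k-1}^Tx_k<0\quad(\text{the latter for }k\ge2).
\end{aligned} \tag{30}$$

This is possible because $\sigma_2<1$ and $u^Tu_k>0$. We will have $F_k=x_k$ for $k<N$. By the third line of (30), the step $s_k$ satisfies (4) whenever $\alpha_k$ is small enough. Each $\alpha_k$ chosen below is a positive power of $\rho$ that is this small.

*Approximate gradients.* Choose $\alpha_{N-1}\le\kappa\tau_{N+1}^2/2$. For $k=N-1,\ldots,1$, with $\alpha_k$ already chosen, put

$$g_k=-\frac{B_ks_k}{\alpha_k},\qquad \bar\delta_k=t\|x_k\|^r\Lambda_k\Big(\frac{v_k}{v_k^Tu_k}-u_k\Big)-H_ku_k,$$

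where $H_k>0$. Formula (5) turns $\bar\delta_k$ into a positive multiple of $v_k$. We have $g_k^TF_k>0$ and $u_k^TF_{k+1}<0$. Take $H_k$ so large that $(g_k+\bar\delta_k)^TF_{k+1}>0$.

Starting from $h_0$, add at stage $k$ two corrections from Lemma 8:

- one at $x_k$, with $\bar g=g_k$ and radius less than $1$;
- one at $x_{k+1}$, with $\bar g=g_k+\bar\delta_k$ and radius less than $\min\{1,\alpha_k\|F_{k+1}\|\}$.

The second correction preserves the equality $g(x_{k+1},\alpha_k)=g_{k+1}$ obtained earlier. At $x_N$, it is supported in $D_N$, and we make its gradient at most $\tau_N^3$ in norm. Then choose $\alpha_{k-1}$ so small that

$$g(x_k,\alpha_{k-1})=g_k,\qquad g(x_{k+1},\alpha_{k-1})=g_k+\bar\delta_k.$$

By (30), the unit discs about $x_1,\ldots,x_{N-1}$ are disjoint and lie outside $\{\|x\|\le2\}$. At the last stage we also require $\Lambda_0/\alpha_0\ge\|x_0\|$.

*The first step and the rejected points.* Take a smooth convex function $W$ with $W=0$ on $(-\infty,0]$ and $W'=1$ on $[1,\infty)$. Add

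$$\Gamma_1W(u^Tx-2)+\Gamma_2W(-u_0^Tx-\|x_0\|),$$

where $\Gamma_1=(1+\eta)\|x_0\|^2$ and $\Gamma_2=\alpha_{-1}(\Lambda_0/\alpha_0-\|x_0\|)\ge0$. These convex terms and their gradients vanish on $\{\|x\|\le2\}$, on the unit discs just used, at $x_0$ and at $(1+\alpha_{-1})x_1$. Let $h_1$ be the sum of all the additions.

Direct substitution gives $g(x_0,\alpha_{-1})=-s_0/\alpha_0$ and $g(x_1,\alpha_{-1})=x_1$. Thus $d_0=s_0/\alpha_0$ and $\delta_0$ is parallel to $s_0$, so (6) gives $B_1=I$.

For $k<N$, every trial point $y$ preceding the intended one has $u^Ty\ge3$, and so lies in none of the discs. Hence $y^T\nabla h(y)\ge\|y\|^2+3\Gamma_1$, which gives
$$\|\nabla h(y)\|^2\ge12\Gamma_1>(1+\eta_k)\|F_k\|^2.$$
All these points are rejected, and the algorithm performs the prescribed $N$ steps.

There are finitely many local corrections, none depends on $T$, and each leaves the Hessian positive definite on its compact support. This gives $m$ and $M$. □

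**Theorem 3.** *Let $n\ge2$ and $B_0=I$. Fix any tolerance $\varepsilon\in(0,1)$ and any parameters satisfying (15). There are $x_0$ and $0<m\le M$, depending only on these choices, such that the following statements hold. In both, $F=\nabla h$, $mI\preceq\nabla^2h\preceq MI$ on $\mathbb{R}^n$, and $F(x_0)=x_0$.*

*(i) For each $\nu\in(1/2,1]$ there is $c_\nu>0$ such that, for every sufficiently large $L$, some such $F$ of class $C^\infty$ satisfies Assumption 2 and makes Algorithm 1 perform at least*

$$c_\nu L^{4/(2\nu-1)}$$

*iterations.*

*(ii) Some such $F$ satisfies Assumption 2 with $\nu=1/2$, and Algorithm 1 never stops. The residuals $\|F_k\|$ decrease strictly to a limit greater than $\varepsilon$, and the accumulation points of the iterates form a circle.*

**Proof.** Let $n=2$, and take $h$ and $x_0$ from Lemma 9. Suppose that at an index $N\le k<K$ the algorithm has the prescribed $x_k$, $B_k$, $g_k$ and $\alpha_{k-1}$. By Lemma 7, it takes the step $\alpha_k$ and reaches $x_{k+1}$. By Lemmas 5 and 9, both $\alpha_{k-1}$ and $\alpha_k$ are at most $\kappa\tau_{k+1}^2/2$. Lemma 6(c) therefore gives

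$$g(x_{k+1},\alpha_{k-1})=g(x_{k+1},\alpha_k)=g_{k+1}.$$

So $\bar\delta_k$, $B_{k+1}$ and the next approximate gradient are also the prescribed ones. By induction, $\|F_k\|\ge(1+\varepsilon)/2>\varepsilon$ for all $k\le K$.

For (i), Lemma 6(a) and the bounds on $h_1$ show that $J$ is $\nu$-Hölder with constant at most $C_2T^{(2\nu-1)/3}$, where $C_2$ is independent of $T$. Take $T=\lfloor(L/C_2)^{3/(2\nu-1)}\rfloor$. For large $L$,
$$K=\lfloor N^{-1/3}T^{4/3}\rfloor\ge c_\nu L^{4/(2\nu-1)}.$$

For (ii), take $T=\infty$. The residuals decrease strictly by Lemmas 7 and 9, and $R_k$ has a positive limit. Since $\ell_k\to0$ and $\sum_k\ell_k=\infty$, the accumulation set is the whole circle of that radius.

For $n>2$, add one half of the sum of squares of the remaining coordinates to $h$. The iterates stay in the plane, the matrices stay block diagonal, and the run is unchanged. □

**Remark 3.** The example in (ii) satisfies all four assumptions of [6], so it contradicts Theorem 1 of that paper. By (23), $\|\delta_k\|/\|s_k\|$ is of order $k^{1/3}$, which shows that inequality (44) there fails. The example says nothing about the second algorithm of [6], which uses a different secant vector.

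**Remark 4.** We have not estimated the ratio $M/m$ produced by Lemma 9, and it may be large. This comes only from prescribing the initial settings. If the algorithm may start with the matrix $B_N$, a small $\alpha_{-1}$ and the sequence $\{\eta_{N+k}\}$, then $h_0$ with the initial point $x_N$ already gives the lower bound and the nonconvergence. By Lemma 6(a), its Hessian is as close to $I$ as desired.

## 5. Conclusions and Future Research

For symmetric systems whose Jacobian is bounded and uniformly nonsingular on $\mathbb{R}^n$, we bounded the number of MSBFGS iterations by a multiple of $L^{4/(2\nu-1)}$ when $\nu>1/2$. For $n\ge2$, $B_0=I$ and $k\eta_k\to0$, no fixed choice of the parameters lowers this exponent. In the same setting, a modulus of continuity $o(\|x-y\|^{1/2})$ guarantees termination, and $O(\|x-y\|^{1/2})$ does not. These are worst-case statements and do not conflict with the favorable experiments in [6].

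Three questions remain. The first is the sharp dependence on $M/m$. The second is whether (15) can be removed for irregular summable sequences. The third is whether a different scaling rule, with (5) left unchanged, can lower the threshold $1/2$.
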